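\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amsfonts,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Approximating the two-graphs Moran process\\ with a mutant clique by counting restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-graphs Moran process of Melissourgos, Nikoletseas, Raptopoulos and Spirakis \cite{MNRS}, residents of fitness $1$ and mutants of fitness $r$ reproduce along different graphs on the same $n$ nodes. Their paper culminates in an FPRAS for the fixation probability when the mutant graph is complete, the resident graph is undirected, and $r>2c\left(1+\frac{1}{n-2}\right)$, where $c$ is the largest ratio between degrees of neighbours in the resident graph.

We give a short, self-contained proof of this theorem, under the weaker condition $r\geq c+1$. The process is restarted after each extinction, and the number of attempts needed for fixation estimates the reciprocal of the fixation probability. One drift inequality then suffices: no lower bound on the fixation probability and no stochastic domination are needed. We also derive the Generalized Isothermal Theorem of \cite{MNRS} from a one-line identity.

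Finally, keeping the mutant graph complete, we allow the residents any weighted digraph. We show that an FPRAS exists for all $r\geq2$, and that for constant $r>2$ the fixation probability is at least $1-1/r-o(1)$ as $n\to\infty$.
\end{abstract}

\section{Introduction}

The Moran process \cite{M58} describes how a mutation spreads in a population of fixed size. Lieberman, Hauert and Nowak \cite{L05} placed the population on a graph, whose edges specify where offspring may go. Melissourgos et al.\ \cite{MNRS} went further and gave each of the two types, residents and mutants, a graph of its own. In all these models the quantity of interest is the \textit{fixation probability} $f$: the chance that the descendants of one randomly placed mutant replace everybody else.

The linear system that defines $f$ has exponential size, so one turns to simulation. The usual analysis has two halves. One shows that each run is short. The other shows that $f$ is not too small, so that a prescribed number of runs will contain enough fixations. In \cite{MNRS}, where the mutant graph is the clique and $r$ is large enough, the second half requires a comparison with a birth-death chain through a sequence of modified processes. In this work we remove that half altogether.

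\medskip
\noindent\textbf{A motivating example.} Suppose that we watch a tissue in which a mutation appears, dies out, appears again, and so on, until one of its appearances takes over. The number of appearances is geometric with mean $1/f$, and its standard deviation is smaller than its mean. So $O(\epsilon^{-2})$ such observations determine $f$ to relative error $\epsilon$, whatever its value. It only remains to ask how long an observation lasts. If the expected number of mutants grows at every step, it cannot last long.

\section{Definitions}\label{sec:def}

Let $V$ be a set of $n\geq2$ nodes. The \textit{resident graph} $G_R$ and the \textit{mutant graph} $G_M$ are loopless digraphs on $V$, given by non-negative weight matrices $W_R=[w^R_{xy}]$ and $W_M=[w^M_{xy}]$ whose rows sum to $1$. In an \textit{undirected graph} the weight from $x$ to each of its neighbours is $1/\deg(x)$. In the clique $K_n$ it is $1/(n-1)$.

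The state of the process is the set $S$ of mutants. Mutants have fitness $r>0$ and residents have fitness $1$. A step draws a node $x$ with probability proportional to fitness, draws $y$ from row $x$ of the matrix of $x$'s type, and gives $y$ the type of $x$. We assume that $G_M$ is strongly connected, so that almost surely the process reaches $\emptyset$ (\textit{extinction}) or $V$ (\textit{fixation}). The probability of fixation from $S$ is $f(S)$, and $f=f(G_R,G_M)=\frac1n\sum_x f(\{x\})$.

For $X,Y\subseteq V$ put $W_R(X,Y)=\sum_{x\in X,y\in Y}w^R_{xy}$, and likewise for $W_M$. The \textit{temperature} of $x$ is $T_x=W_R(V,\{x\})$, so that $\sum_xT_x=n$. For a state $S$ with complement $\bar S$ we always write
\[
k=|S|,\qquad F=rk+n-k,\qquad A=W_M(S,\bar S),\qquad B=W_R(\bar S,S).
\]
A step adds a mutant with probability $rA/F$ and removes one with probability $B/F$. The \textit{drift} $\Delta\phi(S)$ of a function $\phi$ of the state is its expected change in one step from $S$.

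An FPRAS for $f$ takes an instance and $\epsilon\in(0,1]$, runs in time polynomial in the instance size and $1/\epsilon$, and with probability at least $3/4$ outputs a number in $[(1-\epsilon)f,(1+\epsilon)f]$. Its inputs are rational, and we measure its cost in simulated steps.\footnote{With exact random choices, as in \cite{MNRS}, a step costs $O(1)$ operations on undirected graphs and polynomial time in general. With fair bits only, rejection sampling performs a step in expected polynomial time. The cutoff in Lemma \ref{lem:restart} is then put on the elapsed time, at eight times the bound on its expectation.}

\section{Our Results}

We take as the main theorem of \cite{MNRS} its final result, the FPRAS for an undirected resident graph against a mutant clique with $r>2c\left(1+\frac1{n-2}\right)$. Section \ref{sec:fpras} proves it for all $r\geq c+1$, using only the definitions above and the inequalities of Markov and Chebyshev. The algorithm simulates $O(n^2\epsilon^{-2})$ steps, against $O(n^2\epsilon^{-2}\log\epsilon^{-1})$ in \cite{MNRS}. Before that, Section \ref{sec:iso} gives a brief proof of the principal structural result of \cite{MNRS}, the Generalized Isothermal Theorem.

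Section \ref{sec:any} is not needed for either proof. It treats an arbitrary weighted resident digraph against a mutant clique. For $r\geq2$ we obtain an FPRAS with $O(n^4\epsilon^{-2})$ steps (Theorem \ref{thm:any}). For constant $r>2$ we show that the clique is, up to $o(1)$, a best response of the residents (Theorem \ref{thm:best}). We do not revisit the bounds of \cite{MNRS} for stars and circulant graphs.

\section{Previous Work}

D\'iaz et al.\ \cite{D14} obtained an FPRAS for a single undirected graph and $r\geq1$, by combining a drift bound on the absorption time with a lower bound on $f$. Faster schemes appear in \cite{CIN17,GLR}, and the same two ingredients are the hypotheses of the recent general statement \cite[Theorem 2.7]{BHMN}.

For two graphs, the only earlier proof of an FPRAS that we know is that of \cite{MNRS}, which follows this pattern. It proves a domination lemma, deduces a lower bound on $f$ by estimating a birth-death formula, and bounds the absorption time through the drift of $|S|$. It then applies Hoeffding's inequality and a tail bound from \cite{CIN17}. Of these steps we keep only the drift argument.

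Our ingredients have precedents. Restarting after extinction is used in \cite{D14,MNRS} as a device for bounding the absorption time. Sampling until a fixed number of successes goes back to Haldane \cite{H45}, and was developed for approximation schemes by Dagum et al.\ \cite{DKLR}. The simplification comes from joining the two, so that the restarted chain is itself the algorithm.

The martingale $r^{-|S|}$ is the classical one for gambler's ruin. Monk et al.\ \cite{MGP} applied martingales of product form to evolutionary graphs. Keller and U\u{g}urlu \cite{KU} used $r^{-|S|}$ to prove the single-graph Isothermal Theorem, and also comment on two graphs. Section \ref{sec:iso} combines this with a shortened form of the counting in \cite{MNRS}, and claims no new technique. Potentials that sum node weights, as in Section \ref{sec:any}, were used in \cite{D14} with weights $1/\deg(x)$.

The residents' best response to the clique was asked for in \cite{MNRS}, where the limiting lower bound $1-c/r$ is shown for undirected graphs and $r>2c$. Tkadlec et al.\ \cite{TKCN} study the question for $r=1$. They prove that the clique is locally optimal and leave global optimality open.

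\section{Cut Weights and the Generalized Isothermal Theorem}\label{sec:iso}

For any $\theta>0$, the transition probabilities of Section \ref{sec:def} give
\begin{equation}\label{eq:exp}
\Delta\bigl(\theta^{-|S|}\bigr)=\frac{\theta^{-k}(\theta-1)}{F}\left(B-\frac{r}{\theta}A\right).
\end{equation}

\begin{thm}[Generalized Isothermal Theorem \cite{MNRS}]\label{thm:iso}
Let $G_M$ be strongly connected. Suppose that the columns of $W_R$ sum to $1$, and that $w^R_{xy}+w^R_{yx}=w^M_{xy}+w^M_{yx}$ for all $x,y$. Then for every $S\subseteq V$ we have $f(S)=(1-r^{-|S|})/(1-r^{-n})$ if $r\neq1$, and $f(S)=|S|/n$ if $r=1$.
\end{thm}

\begin{proof}
The two hypotheses and the row sums of $W_M$ give, in this order,
\[
B=k-W_R(S,S)=k-W_M(S,S)=A .
\]
By \eqref{eq:exp}, $r^{-|S|}$ is a bounded martingale, so $r^{-k}=f(S)\,r^{-n}+1-f(S)$. If $r=1$, then $|S|$ is a martingale and $k=nf(S)$.
\end{proof}

\section{An Approximation Algorithm}\label{sec:fpras}

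The \textit{restarted process} has one extra rule: from $\emptyset$, a step places a mutant on a uniformly random node. Drifts at $\emptyset$ refer to this rule. A \textit{trial} runs the restarted process from $\emptyset$ until it reaches $V$, and returns the number $Z$ of times that the extra rule was used.

\begin{lem}\label{lem:restart}
Let $\delta>0$ be given, and suppose that some $\phi:2^V\to[0,n]$ has $\Delta\phi(S)\geq\delta$ for all $S\neq V$. Then $O(n\delta^{-1}\epsilon^{-2})$ simulated steps suffice to estimate $f$ within a factor $1\pm\epsilon$ with probability at least $3/4$.
\end{lem}

\begin{proof}
Perform $N=\lceil32/\epsilon^2\rceil$ independent trials and output $1/\bar Z$, where $\bar Z$ is the mean of the returned values. Give up if more than $8Nn/\delta$ steps are needed in total.

Let $\sigma$ be the length of a trial. Summing the drift over its first $t$ steps gives $\delta\,\E[\min(\sigma,t)]\leq n$ for every $t$, so $\E[\sigma]\leq n/\delta$. By Markov's inequality we give up with probability at most $1/8$.

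Now consider the trials without the cutoff. Each use of the extra rule begins an independent run of the Moran process. Hence $Z$ is geometric with parameter $f$, and $fZ$ has mean $1$ and variance $1-f\leq1$. By Chebyshev's inequality,
\[
\Pr\bigl\{|f\bar Z-1|>\epsilon/2\bigr\}\leq\frac{4}{N\epsilon^2}\leq\frac18 .
\]
Outside these two bad events, the output lies between $f/(1+\epsilon/2)\geq(1-\epsilon)f$ and $f/(1-\epsilon/2)\leq(1+\epsilon)f$.
\end{proof}

\begin{thm}[Main theorem]\label{thm:main}
There is an FPRAS for $f(G_R,K_n)$, using $O(n^2\epsilon^{-2})$ steps, on the instances with $r\geq1+\max_xT_x$. These include all undirected $G_R$ with $r\geq c+1$, and hence all those with $r>2c\left(1+\frac1{n-2}\right)$, where $c$ is the largest ratio between degrees of neighbours in $G_R$.
\end{thm}

\begin{proof}
Let $0<k<n$. Each mutant receives resident weight at most $r-1$, and each resident sends out weight $1$. Thus $B\leq(r-1)k$ and $B\leq n-k$. Adding these inequalities with multipliers $n-k-\frac12$ and $k-\frac12$ gives
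\[
(n-1)B\;\leq\; rk(n-k)-\tfrac12(F-k).
\]
The mutant graph is complete, so $k(n-k)=(n-1)A$. The mean temperature is $1$, so $r\geq2$ and $F-k\geq F/2$. Therefore
\[
\Delta|S|=\frac{rA-B}{F}\geq\frac1{4(n-1)} .
\]
At $\emptyset$ the drift of $|S|$ is $1$. So Lemma \ref{lem:restart} applies with $\phi(S)=|S|$ and $\delta=1/(4n)$.

If $G_R$ is undirected, $T_x$ is a sum of $\deg(x)$ terms $1/\deg(y)\leq c/\deg(x)$, so $T_x\leq c$. Finally, $2c\geq c+1$ because $c\geq1$.
\end{proof}

\section{Arbitrary Digraphs vs Clique}\label{sec:any}

The proof of the main theorem is complete. We now show that, with a little more work, the restriction on the resident graph can be dropped. Throughout this section $G_M=K_n$. From a non-empty state $S$, a given resident then turns mutant with probability $\rho/F$, where $\rho=rk/(n-1)$. A given mutant $x$ is lost with probability $W_R(\bar S,\{x\})/F\leq T_x/F$.

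Mutants on hot nodes are easily lost, so we count them for less. For $\lambda>0$ let $a_x=1/(T_x+\lambda)$ and $a(S)=\sum_{x\in S}a_x$. Since $\sum_xT_x=n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
a(S)\geq\frac{k^2}{n+\lambda k},\qquad\text{and in particular}\qquad a(V)\geq\frac{n}{1+\lambda}.
\end{equation}

\subsection{Approximation Without a Degree Condition}

\begin{thm}\label{thm:any}
There is an FPRAS for $f(G_R,K_n)$, using $O(n^4\epsilon^{-2})$ steps, for all weighted digraphs $G_R$ and all $r\geq2$.
\end{thm}

\begin{proof}
Take $\lambda=1$ and $m=\lfloor(n-1)/2\rfloor$, and let
\[
\phi(S)=\max\{a(S)/n,\ |S|-m\}\in[0,n].
\]
By Lemma \ref{lem:restart} it suffices to show that $\Delta\phi(S)\geq1/(2n^3)$ for $S\neq V$. The function $\phi$ is non-decreasing in $S$, and raising $r$ can only make each gain more likely and each loss less likely. So we may assume $r=2$, which gives $F\leq2n$. The drift of a maximum is at least the drift of a term that attains it. There are three cases.
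\begin{itemize}
\item If $k=0$, then $\Delta\phi(S)\geq a(V)/n^2\geq1/(2n)$ by \eqref{eq:cs}.
\item If $1\leq k\leq m$, the first term attains the maximum and $\rho\leq1$. Using $T_xa_x=1-a_x$ and \eqref{eq:cs},
\[
F\,\Delta a(S)\geq\rho\,a(\bar S)+a(S)-k\geq\rho\,a(V)-k\geq\frac{k}{n-1}\geq\frac1n .
\]
\item If $m<k<n$, the second term attains the maximum and $k\geq n/2$. Using $B\leq n-k$,
\[
F\,\Delta|S|\geq(\rho-1)(n-k)\geq\frac1n .
\]
\end{itemize}
In each case the required bound follows.
\end{proof}

\subsection{A Strategic Game View}

In the game of \cite{MNRS} each type chooses its graph, and the residents want $f$ to be small. The next theorem says that, for constant $r>2$, no answer to the mutant clique beats the clique by more than $o(1)$.

\begin{thm}\label{thm:best}
For constant $r>2$, the infimum of $f(G_R,K_n)$ over all weighted digraphs $G_R$ on $n$ nodes tends to $1-1/r$ as $n\to\infty$.
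\end{thm}

\begin{proof}
Theorem \ref{thm:iso} gives $f(K_n,K_n)\to1-1/r$, so only the lower bound needs proof. Take $\lambda=r-1$. For $0<\mu\leq r/2$ put $s=r-1-\mu>0$ and
\[
q_x=1-sa_x=\frac{T_x+\mu}{T_x+r-1},\qquad h_\mu(S)=\prod_{x\in S}q_x .
\]
Note that $T_x(1/q_x-1)=sT_x/(T_x+\mu)\leq s(1-\mu a_x)$. If $1\leq k\leq\mu n/r$, then both $\mu$ and $\rho$ are at least $rk/n$, and \eqref{eq:cs} gives
\[
\frac{F\,\Delta h_\mu(S)}{s\,h_\mu(S)}\leq k-\mu\,a(S)-\rho\,a(\bar S)\leq k-\frac{rk}{n}\,a(V)\leq0 .
\]
Since $h_\mu\geq0$ and $h_\mu(\emptyset)=1$, optional stopping shows that the process started at $S$ dies out without ever exceeding $\mu n/r$ mutants with probability at most $h_\mu(S)$.

Fix $0<\eta<1$ and $1<\theta<r/2$. We follow the process through three stages.
\begin{enumerate}
\item Take $\mu=\eta$. From a uniformly random single mutant, the probability of extinction before exceeding $\eta n/r$ mutants is at most $\frac1n\sum_xq_x=1-s\,a(V)/n\leq(1+\eta)/r$.
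\item Take $\mu=r/2$. If $k>\eta n/r$, then $a(S)\geq k^2/(rn)\geq\eta^2n/r^3$ by \eqref{eq:cs}. From such a state, the probability of extinction before exceeding $n/2$ mutants is at most $h_\mu(S)\leq\exp\left(-(r/2-1)\eta^2n/r^3\right)$.
\item While $k\geq\theta n/r$ we have $rA=\rho(n-k)\geq\theta B$, so $\theta^{-|S|}$ has non-positive drift by \eqref{eq:exp}. By optional stopping, from more than $n/2$ mutants the probability of ever falling below $\theta n/r$ is at most $\theta^{-(1/2-\theta/r)n}$.
\end{enumerate}
Adding the three bounds gives $1-f\leq(1+\eta)/r+o(1)$, uniformly in $G_R$. Now let $\eta\to0$.
\end{proof}

\section{Conclusions and Open Problems}

A bounded potential with inverse-polynomial positive drift is, by itself, enough for an FPRAS for the fixation probability. With the number of mutants as the potential, this gives the approximation theorem of \cite{MNRS}. Discounting hot nodes extends it to every resident digraph, provided that the mutant graph is complete and $r\geq2$.

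Our arguments stop at $r=2$. If the resident graph is regular and bipartite and the mutants occupy one side, then $B=n/2$, while $rA$ is about $rn/4$. We leave open whether Theorems \ref{thm:any} and \ref{thm:best} hold for all constant $r>1$, and whether the clique is an exact best response of the residents to the mutant clique for every $n$.

\begin{thebibliography}{99}

\bibitem{BHMN} D.~A. Brewster, Y.~Huang, M.~Mitzenmacher, M.~A. Nowak. The mixed Birth-death/death-Birth Moran process. arXiv:2511.18252, 2025.

\bibitem{CIN17} K.~Chatterjee, R.~Ibsen-Jensen, M.~A. Nowak. Faster Monte-Carlo algorithms for fixation probability of the Moran process on undirected graphs. MFCS 2017. arXiv:1706.06931.

\bibitem{DKLR} P.~Dagum, R.~Karp, M.~Luby, S.~Ross. An optimal algorithm for Monte Carlo estimation. \textit{SIAM J. Comput.} 29 (2000) 1484--1496.

\bibitem{D14} J.~D\'iaz, L.~A. Goldberg, G.~B. Mertzios, D.~Richerby, M.~Serna, P.~G. Spirakis. Approximating fixation probabilities in the generalized Moran process. \textit{Algorithmica} 69 (2014) 78--91.

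\bibitem{GLR} L.~A. Goldberg, J.~Lapinskas, D.~Richerby. Phase transitions of the Moran process and algorithmic consequences. arXiv:1804.02293, 2018.

\bibitem{H45} J.~B.~S. Haldane. On a method of estimating frequencies. \textit{Biometrika} 33 (1945) 222--225.

\bibitem{KU} P.~Keller, M.~U\u{g}urlu. Fixation probability in Moran-like processes on graphs. arXiv:2403.12598, 2024.

\bibitem{L05} E.~Lieberman, C.~Hauert, M.~A. Nowak. Evolutionary dynamics on graphs. \textit{Nature} 433 (2005) 312--316.

\bibitem{MNRS} T.~Melissourgos, S.~E. Nikoletseas, C.~L. Raptopoulos, P.~G. Spirakis. An extension of the Moran process using type-specific connection graphs. \textit{J. Comput. Syst. Sci.} 124 (2022) 77--96. arXiv:1710.07365.

\bibitem{MGP} T.~Monk, P.~Green, M.~Paulin. Martingales and fixation probabilities of evolutionary graphs. \textit{Proc. R. Soc. A} 470 (2014) 20130730.

\bibitem{M58} P.~A.~P. Moran. Random processes in genetics. \textit{Proc. Cambridge Philos. Soc.} 54 (1958) 60--71.

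\bibitem{TKCN} J.~Tkadlec, K.~Kaveh, K.~Chatterjee, M.~A. Nowak. Evolutionary dynamics of mutants that modify population structure. \textit{J. R. Soc. Interface} 20 (2023) 20230355. arXiv:2111.10890.

\end{thebibliography}
\end{document}
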